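\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Exact adaptive consensus through a fixed quantizer]
{Adaptive consensus without excitation: exact exponential decay through a fixed quantizer for generic unstable agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study consensus of stabilizable linear agents with matched parametric uncertainty, in continuous time and without noise. For undirected graphs, bounded regressors and recorded data of full rank, Choi and Jang obtained exponential consensus, up to an error $O(\sigma)$ when the messages pass through a uniform quantizer of step $\sigma$. We remove the rank condition and, for generic unstable agents, the error. On any directed graph with a spanning tree and for arbitrary continuous regressors, our controller attains any prescribed rate below the limit set by the uncontrollable modes. It uses an estimator whose gain grows with time. If the system matrix has an eigenvalue with positive real part whose eigenvector has no zero entry, then for every fixed $\sigma$ and almost every initial state the quantized network reaches \emph{exact} consensus at the same rate. No zooming or dither is used. For all other system matrices and initial states, the same conclusion holds when a common deterministic offset is added before quantization.
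\end{abstract}

\maketitle

\section{Introduction}

A basic task in distributed control is to make a group of agents agree on a common trajectory using only messages from their neighbors. In applications the model of each agent is known only in part, and the messages have finite resolution. It is natural to ask how much accuracy and speed are lost for these two reasons.

We consider linear agents with a matched uncertainty that is linear in an unknown parameter. Mei, Ren and Song \cite{MRS} proved asymptotic consensus for this class, without a rate. Choi and Jang \cite{ChJ} added the concurrent learning term of Chowdhary and Johnson \cite{CJ} and obtained exponential consensus. Their theorem assumes an undirected graph, bounded regressors, and a stack of recorded data of full rank at every agent, and the rate depends on the smallest eigenvalue of the data matrices. When the states are sent through a uniform quantizer of step $\sigma$, they obtain consensus up to an error $O(\sigma)$.

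In this paper we show that neither the rank condition nor, for generic unstable agents, the quantization error is inherent in the problem. We keep the agents, the quantizer and the form of the coupling in \cite{ChJ}, and we change only the local adaptive part of the controller. For stabilizable agents with continuous regressors, on any directed graph with a spanning tree and with no excitation, we prove the following.
\begin{enumerate}[(1)]
\item With exact communication, the agents converge to the free trajectory issued from their weighted initial average. Any rate $\lambda$ below the limit set by the uncontrollable modes can be prescribed, and the constant in the bound does not depend on the regressors (Theorem \ref{thm-1}).
\item Under a growth condition on $e^{At}$, where $A$ is the system matrix, the same limit and the same rate $\lambda$ are obtained through a quantizer of \emph{any} fixed step, for almost every initial state (Theorem \ref{thm-2}). If $A$ has an eigenvalue with positive real part, the condition holds in almost every orthonormal frame. This is our principal result.
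\item For every $A$ and every initial state, the error $O(\sigma)$ can be multiplied by the discounted time during which some coordinate of the consensus trajectory moves slowly. A common offset added before quantization removes the residual error altogether (Theorem \ref{thm-3}).
\end{enumerate}
Without an offset, the null set in (2) cannot be dropped, and the conclusion fails for neutrally stable agents (Proposition \ref{prop-sharp}).

Excitation conditions have been weakened in many works. Parikh, Kamalapurkar and Dixon \cite{PKD} removed state derivatives from concurrent learning, and Yuan et al.\ \cite{YSHR} used a cooperative finite-time excitation condition in networks. For a single plant, exponential regulation without excitation is known. Song, Zhao and Krsti\'c \cite{SZK} use growing gains, Karafyllis and Krsti\'c \cite{KK} use triggered least squares, and Shen et al.\ \cite{SWWL} split the parameter error into an excited and an unexcited part. Our estimator belongs to this line of work. It combines filtered regressors \cite{Kr} with least squares whose regularization fades, as in Lai, Panagou and Bernstein \cite{LPB}. We tune it so that the tracking bound is independent of the regressor, which matters here because the consensus trajectory may be unbounded.

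For continuous-time networks with a static uniform quantizer, the general convergence theorems known to us give practical consensus. See Ceragioli, De Persis and Frasca \cite{CDF}, Frasca \cite{Fr} and Wei et al.\ \cite{WYSJ} for integrators, and \cite{DJ,ZZHW,ChJ} for more general agents. Exact consensus is usually obtained by refining the quantizer, through logarithmic levels or dynamic encoders \cite{CFFZ,LFXZ,MLZ}. The closest result with a fixed uniform quantizer is that of Castro, Salton, Fu and Isidori \cite{CSFI}; see also \cite{LCSF}. They compare the quantized output of a single plant with a quantized reference, and obtain asymptotically zero error under passivity conditions and conditions on the reference. We need no passivity, we treat an uncertain network, and we recover the exponential rate of the unquantized design.

Two older ideas lie behind our approach. Delchamps \cite{De} observed that instability can make a quantized record informative about the state. It is also classical that a fast dither averages a discontinuity \cite{ZS,IJJV}. Here the consensus trajectory itself plays the role of the dither. Averaging alone leaves an additive error. We show that, while the trajectory moves fast, the integrated error is a small multiple of the disagreement itself. We then show that almost every trajectory is eventually never both slow and too close to a threshold of the quantizer.

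Section \ref{sec-2} describes the problem and the controller and states the main theorems. Section \ref{sec-3} treats exact communication and Section \ref{sec-4} treats quantized communication. Section \ref{sec-5} contains examples, including the network simulated in \cite{ChJ}.

\section{Preliminaries}\label{sec-2}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm and its operator norm, and $|S|$ for the Lebesgue measure of a set $S$.

\subsection{Graph theory}
There are $n\ge2$ agents. The weight $a_{ij}\ge0$ is positive when agent $i$ receives the messages of agent $j$, and $a_{ii}=0$. The Laplacian is defined by $(\mathcal Ls)_i=\sum_ja_{ij}(s_i-s_j)$.

\begin{ass}\label{ass-1}
The graph contains a directed spanning tree.
\end{ass}

Under this assumption $0$ is a simple eigenvalue of $\mathcal L$, the other eigenvalues $\mu_2,\dots,\mu_n$ have positive real parts, and there is a unique $r\in\R^n$ with $r^T\mathcal L=0$ and $\sum_ir_i=1$; see \cite{RB}. For a connected undirected graph, $r_i=1/n$.

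\subsection{Problem statement}
The agents are
\begin{equation}\label{eq-agent}
\dot x_i=Ax_i+B\big(u_i+\Phi_i(t,x_i)\theta_i\big),\qquad i=1,\dots,n,
\end{equation}
with state $x_i\in\R^p$, input $u_i\in\R^{p'}$ and an unknown constant $\theta_i\in\R^m$. The regressor $\Phi_i:[0,\infty)\times\R^p\to\R^{p'\times m}$ is known and continuous, and it may be unbounded. Each agent measures its own state exactly. Fix a desired rate $\lambda>0$.

\begin{ass}\label{ass-2}
The pair $(A+\lambda I,B)$ is stabilizable.
\end{ass}

This holds for small $\lambda$ if $(A,B)$ is stabilizable, and for all $\lambda$ if $(A,B)$ is controllable. If it fails, there is an uncontrollable eigenvalue with real part at least $-\lambda$. Then, for almost every initial state, no control at all gives $x_1-x_2=o(e^{-\lambda t})$. So the admissible values of $\lambda$ include every rate below the best possible one.

Let $P>0$ solve
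\[
(A+\lambda I)^TP+P(A+\lambda I)-PBB^TP+I=0,
\]
and choose
\begin{equation}\label{eq-gain}
K=-B^TP,\qquad A_K=A+BK,\qquad \alpha\ge\frac1{2\min_{j\ge2}\re\mu_j}.
\end{equation}
Let $y_i$ be the message sent by agent $i$. With exact communication, $y_i=x_i$. Following the model reference idea of \cite{MRS}, each agent runs a model $z_i$ driven by the relative messages:
\begin{equation}\label{eq-control}
\begin{split}
\bar u_i&=\alpha K\sum_{j=1}^na_{ij}(y_i-y_j),\qquad \dot z_i=Az_i+B\bar u_i,\qquad z_i(0)=x_i(0),\\
u_i&=\bar u_i+Ke_i-\Phi_i(t,x_i)\hat\theta_i,\qquad e_i=x_i-z_i .
\end{split}
\end{equation}
Given an initial guess $\theta_i^0$, the estimate is
\begin{equation}\label{eq-est}
\hat\theta_i=(I+b_i^2M_i)^{-1}(\theta_i^0+b_i^2N_i),
\end{equation}
where, with $\Phi_i=\Phi_i(t,x_i(t))$,
\begin{equation}\label{eq-filter}
\begin{aligned}
\dot\Omega_i&=A_K\Omega_i+B\Phi_i,&\qquad \dot\zeta_i&=A_K\zeta_i+B\Phi_i\hat\theta_i,\\
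\dot M_i&=\Omega_i^T\Omega_i,& \dot N_i&=\Omega_i^T(e_i+\zeta_i),\\
\dot b_i&=8\lambda b_i+\|\Omega_i\|^2+\|A_K\Omega_i+B\Phi_i\|^2 .
\end{aligned}
\end{equation}
We take $\Omega_i(0)=0$, $\zeta_i(0)=0$ and $b_i(0)=1+\|M_i(0)\|$. No state derivative is used.

The memory may start empty, with $M_i(0)=0$ and $N_i(0)=0$. If recorded pairs $(\Phi_{i,k},\Phi_{i,k}\theta_i)$ are available, as in \cite{ChJ}, one may instead start from $M_i(0)=\sum_k\Phi_{i,k}^T\Phi_{i,k}$ and $N_i(0)=M_i(0)\theta_i$. The hypothesis of \cite[Theorem 2.2]{ChJ}, which we do not impose, is then the following.

\begin{cond}\label{cond-1}
Every $M_i(0)$ is positive definite.
\end{cond}

We measure the distance to the consensus trajectory $\xi$ as follows:
\begin{gather*}
\eta=\sum_ir_ix_i(0),\qquad \xi(t)=e^{At}\eta,\\
\mathcal D(t)=\max_i\|x_i(t)-\xi(t)\|,\qquad D_0=\mathcal D(0)+\max_i\|\theta_i^0-\theta_i\| .
\end{gather*}
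Solutions need not be unique. All statements concern every maximal solution.

\begin{thm}\label{thm-1}
Let Assumptions \ref{ass-1} and \ref{ass-2} hold, and consider \eqref{eq-agent}--\eqref{eq-filter} with $y_i=x_i$.
\begin{enumerate}[\rm(i)]
\item Every solution exists for all $t\ge0$. Let $\Pi_i$ be the orthogonal projection onto
\[
\mathcal U_i=\{\vartheta\in\ker M_i(0):\ B\Phi_i(t,x_i(t))\vartheta=0\text{ for all }t\ge0\}.
\]
Then $\hat\theta_i(t)=\theta_i+\Pi_i(\theta_i^0-\theta_i)+O(e^{-\lambda t})$, with a constant depending on the solution. In particular, $\hat\theta_i\to\theta_i$ exponentially under Condition \ref{cond-1}.
\item There is $C$, depending only on $A,B,\mathcal L,\alpha,\lambda,m$, such that
\begin{equation}\label{eq-main1}
\mathcal D(t)\le Ce^{-\lambda t}D_0\qquad\text{for all }t\ge0 .
\end{equation}
\end{enumerate}
\end{thm}

\subsection{Quantized communication}
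For $\sigma>0$ the uniform quantizer and its set of thresholds are
\[
q(s)=\sigma\Big\lfloor\frac s\sigma+\frac12\Big\rfloor,\qquad \mathcal T=\sigma\big(\mathbb Z+\tfrac12\big).
\]
It acts on vectors coordinate by coordinate. For $\sigma=0$ we put $q(s)=s$. The messages are
\begin{equation}\label{eq-message}
y_i(t)=q\big(x_i(t)+h(t)\one\big),\qquad \one=(1,\dots,1)^T\in\R^p .
\end{equation}
Our main case is $h=0$, which is the channel of \cite{ChJ}. More generally we allow a common scalar offset $h$ satisfying $\ddot h=\kappa\dot h$ for a fixed $\kappa\ge0$, such as $\nu t$ or $e^{\kappa t}$. When $h=0$ we take $\kappa=0$.

Since $q$ is discontinuous, a \emph{solution} is a locally absolutely continuous function that satisfies \eqref{eq-agent}--\eqref{eq-filter} almost everywhere, with measurable $y_i$ whose coordinates obey
\begin{equation}\label{eq-kras}
y_{ik}(t)\in[q(s-),q(s)],\qquad s=x_{ik}(t)+h(t).
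\end{equation}
This includes all Krasovskii solutions. The closed loop is affine in the messages, so it is an upper semicontinuous differential inclusion with nonempty compact convex values. Hence solutions exist locally and can be continued while they remain in a compact subset of the domain \cite[\S7]{Fi}.

\begin{cond}\label{cond-2}
The rows $\gamma_1(t),\dots,\gamma_p(t)$ of $Ae^{At}$ satisfy
\[
\int_0^\infty\frac{dt}{1+\|\gamma_k(t)\|}<\infty,\qquad k=1,\dots,p .
\]
\end{cond}

\begin{thm}\label{thm-2}
Let Assumptions \ref{ass-1} and \ref{ass-2} and Condition \ref{cond-2} hold. Let $\sigma>0$ be arbitrary, and consider \eqref{eq-agent}--\eqref{eq-filter} with $y_i=q(x_i)$. Then part {\rm(i)} of Theorem \ref{thm-1} remains true. Moreover, there is a Lebesgue null set $\mathcal N\subset\R^p$, independent of the regressors and the parameters, such that every solution with $\eta\notin\mathcal N$ satisfies
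\begin{equation}\label{eq-main2}
\mathcal D(t)\le C'e^{-\lambda t}\qquad\text{for all }t\ge0 .
\end{equation}
The constant $C'$ depends only on $A,B,\mathcal L,\alpha,\lambda,m$ and on $\sigma,\eta,D_0$.
\end{thm}

The map $x(0)\mapsto\eta$ is linear and onto, so \eqref{eq-main2} holds for almost every $x(0)\in\R^{np}$.

\begin{rem}\label{rem-generic}
Suppose $Aa=\mu a$ with $\re\mu>0$ and $a\in\mathbb C^p\setminus\{0\}$. Then $|\gamma_k(t)a|=|\mu||a_k|e^{t\re\mu}$. So Condition \ref{cond-2} holds if $a$ has no zero entry, whatever the rest of the spectrum is. In any case $Ua$ has no zero entry for almost every orthogonal matrix $U$. Theorem \ref{thm-2} then applies in the coordinates $Ux_i$, that is, with messages $q(Ux_i)$. One unstable eigenvalue is therefore enough, after a fixed change of frame.
\end{rem}

From now on $C$ denotes constants that depend only on $A,B,\mathcal L,\alpha,\lambda,m,\kappa$. They do not depend on $\sigma$.

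\section{Main result: exact communication}\label{sec-3}

The arguments of this section are valid for all $\sigma\ge0$ and all offsets $h$, except where we set $\sigma=0$. We start with the usual gain margin of the Riccati design. If $c\in\mathbb C$, $\re c\ge\frac12$ and $F=A+\lambda I+cBK$, then
\[
F^*P+PF=-I-(2\re c-1)PBB^TP<0 .
\]
Hence all eigenvalues of $A_K$ and of $A+\alpha\mu_jBK$, $j\ge2$, have real part less than $-\lambda$. Fix $C_0$ with $\|e^{A_Kt}\|\le C_0e^{-\lambda t}$ for $t\ge0$.

The first lemma shows that each agent follows its model. Its proof uses the swapping identity of adaptive control \cite{KKK} and the log-determinant potential familiar from least squares \cite{LW}.

\begin{lem}\label{lem-track}
Put $\tilde\theta_i=\hat\theta_i-\theta_i$ and $\tilde\theta_i^0=\theta_i^0-\theta_i$. On the interval of existence of any solution,
\begin{equation}\label{eq-track}
\|\tilde\theta_i(t)\|\le\|\tilde\theta_i^0\|,\qquad
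\|e_i(t)\|\le(1+24mC_0)\,e^{-\lambda t}\|\tilde\theta_i^0\| .
\end{equation}
\end{lem}

\begin{proof}
We omit the index $i$. The messages cancel in the equation for $e$, which reads
\begin{equation}\label{eq-e}
\dot e=A_Ke-B\Phi\tilde\theta,\qquad e(0)=0 .
\end{equation}
Thus $e+\zeta$ and $\Omega\theta$ solve the same linear equation with zero initial value, and so they are equal. It follows that $N=M\theta$ and
\begin{equation}\label{eq-R}
\tilde\theta=R^{-1}\tilde\theta^0,\qquad R=I+b^2M\ge I .
\end{equation}
This gives the first inequality. By \eqref{eq-filter},
\begin{equation}\label{eq-b}
b(t)\ge e^{8\lambda t},\qquad b(t)\ge1+\|M(t)\|+\int_0^t\|\dot\Omega\|^2ds .
\end{equation}
For $\vartheta\in\R^m$, the Cauchy--Schwarz inequality gives
\[
\|\Omega(t)\vartheta\|^2=2\int_0^t(\Omega\vartheta)^T\dot\Omega\vartheta\,ds
\le2(\vartheta^TM\vartheta)^{1/2}b^{1/2}\|\vartheta\|
\le b^{-1/2}\big(\|\vartheta\|^2+b^2\vartheta^TM\vartheta\big),
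\]
where $M$ and $b$ are evaluated at $t$. In other words,
\begin{equation}\label{eq-OR}
\|\Omega R^{-1/2}\|\le b^{-1/4}.
\end{equation}

Let $V=\log\det R\ge0$. Since $\dot R=2b\dot bM+b^2\Omega^T\Omega\ge0$, we have
\[
\|R^{-1/2}\dot RR^{-1/2}\|\le\tr(R^{-1/2}\dot RR^{-1/2})=\dot V .
\]
Differentiating \eqref{eq-R} and using \eqref{eq-OR}, we get
\[
\|\Omega\dot{\tilde\theta}\|=\|\Omega R^{-1}\dot RR^{-1}\tilde\theta^0\|\le b^{-1/4}\dot V\|\tilde\theta^0\| .
\]
By \eqref{eq-b}, $\|R\|\le1+b^2(b-1)\le b^3$. Hence $V\le3m\log b$ and
\[
e^{\lambda t}b^{-1/4}\le b^{-1/8}\le e^{-V/(24m)} .
\]
By \eqref{eq-e}, the function $\psi=e+\Omega\tilde\theta$ satisfies $\dot\psi=A_K\psi+\Omega\dot{\tilde\theta}$ and $\psi(0)=0$. Therefore
\[
\|\psi(t)\|\le C_0e^{-\lambda t}\|\tilde\theta^0\|\int_0^te^{-V/(24m)}\dot V\,ds\le24mC_0e^{-\lambda t}\|\tilde\theta^0\| .
\]
Finally, $\|\Omega\tilde\theta\|\le b^{-1/4}\|\tilde\theta^0\|\le e^{-\lambda t}\|\tilde\theta^0\|$ by \eqref{eq-R}--\eqref{eq-OR}.
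\end{proof}

Next we write the equation of the network. Define
\begin{equation}\label{eq-fgw}
f=\xi+h\one,\qquad g_i=z_i-\xi,\qquad w_i=y_i-q(f)-g_i ,
\end{equation}
so that $x_i+h\one=f+g_i+e_i$. Let $g,e,w\in\R^{np}$ be the stacked vectors. Since
\[
w_i-e_i=(y_i-x_i-h\one)-(q(f)-f),
\]
we have
\begin{equation}\label{eq-wbound}
\|w\|_\infty\le\|e\|_\infty+\sigma .
\end{equation}
The common term $q(f)$ cancels in $y_i-y_j$, so \eqref{eq-control} gives
\begin{equation}\label{eq-g}
\dot g=Hg+Gw,\qquad G=\alpha\mathcal L\otimes BK,\qquad H=I_n\otimes A+G .
\end{equation}
The subspace $\mathcal Z=\{g:\sum_ir_ig_i=0\}$ contains $g(0)$ and the range of $G$, and it is invariant under $H$. Triangularizing $\mathcal L$ on $r^\perp$, we see that the eigenvalues of $H|_{\mathcal Z}$ are those of $A+\alpha\mu_jBK$, $j\ge2$. Hence there is $\lambda'>\lambda$ such that
\begin{equation}\label{eq-H}
\|e^{Ht}a\|\le Ce^{-\lambda't}\|a\|\qquad(a\in\mathcal Z,\ t\ge0).
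\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-1}]
We prove (i) for all $\sigma\ge0$ and all $h$. On a bounded interval of existence, $e$ and $\hat\theta_i$ are bounded by Lemma \ref{lem-track}, and $g$ is bounded by \eqref{eq-wbound} and \eqref{eq-g}. So $x_i$, $z_i$ and $\Phi_i(t,x_i)$ are bounded, and then so are all the variables in \eqref{eq-filter}. Since also $I+b_i^2M_i\ge I$, the solution can be continued. Thus it is global.

For $t>0$, a vector $\vartheta$ lies in $\ker M_i(t)$ if and only if $M_i(0)\vartheta=0$ and $\Omega_i\vartheta=0$ on $[0,t]$. The last property is equivalent to $B\Phi_i\vartheta=0$ on $[0,t]$. These kernels form a nonincreasing family of subspaces, so they equal $\mathcal U_i$ from some time $T$ on. For $t\ge T$ we then have $M_i(t)\ge M_i(T)\ge cI$ on $\mathcal U_i^\perp$, for some $c>0$. By \eqref{eq-R} and \eqref{eq-b},
\[
\|\tilde\theta_i(t)-\Pi_i\tilde\theta_i^0\|\le c^{-1}e^{-16\lambda t}\|\tilde\theta_i^0\|\qquad(t\ge T).
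\]
This proves (i).

Now let $\sigma=0$. By \eqref{eq-track} and \eqref{eq-wbound}--\eqref{eq-H},
\[
\|g(t)\|\le Ce^{-\lambda't}D_0+CD_0\int_0^te^{-\lambda'(t-s)}e^{-\lambda s}ds\le Ce^{-\lambda t}D_0 .
\]
Since $x_i-\xi=g_i+e_i$, this proves (ii).
\end{proof}

\begin{rem}\label{rem-gain}
The gain $b_i^2$ is unbounded, and we claim no robustness to noise. Under the hypotheses of \cite{ChJ}, namely bounded regressors and Condition \ref{cond-1}, a constant gain suffices. Take $\dot{\hat\theta}_i=-c\,(M_i(0)\hat\theta_i-N_i(0))$ with $\hat\theta_i(0)=\theta_i^0$ and $cM_i(0)\ge2\lambda I$. Then $\|\tilde\theta_i\|\le e^{-2\lambda t}\|\tilde\theta_i^0\|$, and \eqref{eq-e} gives \eqref{eq-track} with a constant that depends on $\sup\|\Phi_i\|$. Section \ref{sec-4} uses the estimator only through \eqref{eq-track}. So all its bounds on $\mathcal D$, including \eqref{eq-main2}, also hold for this concurrent learning law, with constants depending on $\sup\|\Phi_i\|$.
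\end{rem}

\section{Main result: quantized version}\label{sec-4}

We first prove an estimate that is valid for every $A$ and every initial state. Theorem \ref{thm-2} will follow from a refinement obtained in its proof.

\begin{thm}\label{thm-3}
Let Assumptions \ref{ass-1} and \ref{ass-2} hold. There are $c_0,C>0$, depending only on $A,B,\mathcal L,\alpha,\lambda,m,\kappa$, with the following property. For $\sigma>0$ define the sets of slow times
\[
S_k=\{t\ge0:\ |\dot\xi_k(t)+\dot h(t)|\le c_0\sigma\},\qquad S=S_1\cup\dots\cup S_p .
\]
Then every solution of \eqref{eq-agent}--\eqref{eq-filter} with the messages \eqref{eq-message} satisfies
\begin{equation}\label{eq-main3}
\mathcal D(t)\le Ce^{-\lambda t}D_0+C\sigma\int_{S\cap[0,t+1]}e^{-\lambda(t-s)}\,ds\qquad(t\ge0).
\end{equation}
In particular:
\begin{enumerate}[\rm(a)]
\item In all cases, $\mathcal D(t)\le Ce^{-\lambda t}D_0+C\sigma$.
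\item If $S$ is bounded, then $\mathcal D(t)=O(e^{-\lambda t})$. This is the case for every initial state if $h(t)=e^{\kappa t}$, where $\kappa>0$ exceeds the real parts of all eigenvalues of $A$.
\item If $h=0$ and every $\dot\xi_k$ is unbounded on $[0,\infty)$, then $\mathcal D(t)\to0$. If every $e^{-\mu t}\dot\xi_k$ is unbounded for some $\mu>0$, the convergence is exponential, at a rate that may be less than $\lambda$.
\end{enumerate}
\end{thm}

Part (a) is the consensus bound of \cite[Theorem 4.1]{ChJ}, now without Condition \ref{cond-1} and on directed graphs.

\subsection{Two scalar lemmas}
Write $I_l=[l,l+1]$ for $l=0,1,2,\dots$. Let $\mathcal F$ be the space of real solutions of $\chi(d/dt)\phi=0$, where $\chi(s)=s(s-\kappa)\det(sI-A)$. It is closed under differentiation, and it contains the constants and the coordinates $f_k$ of $f$.

\begin{lem}\label{lem-ode}
There is an integer $n_0$, depending only on $\chi$, such that the following holds for all $\phi\in\mathcal F$ and $v>0$.
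\begin{enumerate}[\rm(i)]
\item Each $I_l$ can be divided into at most $n_0$ closed intervals, on each of which $\phi$ is monotone and either $|\phi|\ge v$ throughout or $|\phi|\le v$ throughout. In particular, $\{t\in I_l:|\phi(t)|\le v\}$ is a union of at most $n_0$ intervals.
\item If $\phi$ is unbounded on $[0,\infty)$, the measure of this set tends to $0$ as $l\to\infty$. It does so exponentially if $e^{-\mu t}\phi$ is unbounded for some $\mu>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The vector $\Xi=(\phi,\dot\phi,\dots,\phi^{(p+1)})^T$ solves $\dot\Xi=\Gamma\Xi$, where $\Gamma$ is the companion matrix of $\chi$. Choose an integer $n_1$ such that $\|e^{\Gamma s}-I\|_\infty\le\frac12$ for $0\le s\le1/n_1$. For every $a$ there is then an index $j\le p+1$ with
\begin{equation}\label{eq-jet}
|\phi^{(j)}|\ge\tfrac12\|\Xi(a)\|_\infty\qquad\text{on }[a,a+1/n_1].
\end{equation}
By Rolle's theorem, a nonzero element of $\mathcal F$ has at most $p+1$ zeros in such an interval, and hence at most $(p+1)n_1$ zeros in $I_l$. Cut $I_l$ at the zeros of those among $\dot\phi$, $\phi-v$, $\phi+v$ that do not vanish identically. This proves (i) with $n_0=3(p+1)n_1+1$.

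If $\phi\ne0$, the Jordan form of $\Gamma$ shows that, for large $t$, $\|\Xi(t)\|_\infty$ lies between two positive multiples of $t^de^{\mu_0t}$, for some integer $d\ge0$ and some $\mu_0\in\R$. Under the first hypothesis of (ii) it therefore tends to infinity, and under the second $\mu_0>0$.

Let $a$ be so large that $\|\Xi(a)\|_\infty>2v$, and suppose that $|\phi|\le v$ on a subinterval of $[a,a+1/n_1]$ of length $L>0$. Then $j\ge1$ in \eqref{eq-jet}. The mean value theorem for the $j$th difference with step $L/j$ gives $\frac12\|\Xi(a)\|_\infty(L/j)^j\le2^jv$. Hence
\[
L\le2(p+1)\big(2v/\|\Xi(a)\|_\infty\big)^{1/(p+1)} .
\]
The set in question is a union of at most $n_0n_1$ such intervals or points, which proves (ii).
\end{proof}

The next lemma is proved by the integration by parts used in van der Corput's first derivative test. Its useful feature is that the right-hand side vanishes with $\psi$.

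\begin{lem}\label{lem-avg}
Let $J$ be a compact interval. Let $\phi\in C^2(J)$, with $\dot\phi$ monotone and $|\dot\phi|\ge v>0$, and let $\psi$ be absolutely continuous on $J$. Then
\[
\Big|\int_J\big(q(\phi+\psi)-q(\phi)-\psi\big)dt\Big|\le\frac\sigma v\Big(2\max_J|\psi|+\int_J|\dot\psi|\,dt\Big).
\]
\end{lem}

\begin{proof}
Let $\Delta(s)=q(s)-s$ and $\Psi(s)=\int_0^s\Delta$. Since $|\Delta|\le\sigma/2$, the function $F=\Psi(\phi+\psi)-\Psi(\phi)$ is absolutely continuous and $|F|\le\sigma|\psi|/2$.

For any absolutely continuous $a$, we have $(\Psi\circ a)'=\Delta(a)\dot a$ almost everywhere. Indeed, this is clear where $a\notin\mathcal T$. On each of the countably many level sets $\{a=s\}$, $s\in\mathcal T$, both $\dot a$ and $(\Psi\circ a)'$ vanish almost everywhere. Consequently the integrand in the lemma equals
\[
\Delta(\phi+\psi)-\Delta(\phi)=\frac{\dot F}{\dot\phi}-\frac{\Delta(\phi+\psi)\dot\psi}{\dot\phi}\qquad\text{a.e.}
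\]
The function $1/\dot\phi$ is monotone and of one sign. Its absolute value and its total variation are therefore at most $1/v$. Integration by parts gives
\[
\Big|\int_J\frac{\dot F}{\dot\phi}\,dt\Big|\le\frac3v\max_J|F|\le\frac{3\sigma}{2v}\max_J|\psi| .
\]
The second term contributes at most $\frac\sigma{2v}\int_J|\dot\psi|\,dt$.
\end{proof}

\subsection{The estimate for every initial state}
Let $\beta\in(0,1]$ be a number to be chosen, and put $c_0=1/\beta$ and $v=\sigma/\beta$. Then $S_k=\{t\ge0:|\dot f_k(t)|\le v\}$. Until $\beta$ is chosen, the constants $C$ do not depend on it. For a given solution define
\[
X_l=\max_{I_l}\|g\|_\infty,\qquad Y_l=\max_{I_l}\|e\|_\infty,\qquad
\rho_l=\max_{i,k}\int_{S_k\cap I_l}|w_{ik}|\,dt ,
\]
and let $W_l(t)=\int_l^tw\,ds$ for $t\in I_l$.

\begin{lem}\label{lem-window}
For every $l$ we have $\max_{I_l}\|W_l\|_\infty\le C(\beta X_l+Y_l+\rho_l)$.
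\end{lem}

\begin{proof}
Fix $i$ and $k$, and divide $I_l$ by applying Lemma \ref{lem-ode}(i) to $\dot f_k$. The pieces on which $|\dot f_k|\le v$ lie in $S_k$, and together they contribute at most $\rho_l$ to $\int|w_{ik}|$. Let $J$ be a compact subinterval of one of the other pieces. Lemma \ref{lem-avg} applies on $J$ with $\phi=f_k$.

We first bound the variation of $g$. Let $\delta>X_l+Y_l$. By \eqref{eq-kras} and the monotonicity of $q$, both $y_{ik}$ and $q(f_k)$ lie between $q(f_k-\delta)$ and $q(f_k+\delta)$. Lemma \ref{lem-avg} with the constant functions $\psi=\pm\delta$ gives
\[
\int_J|y_{ik}-q(f_k)|\,dt\le\int_J\big(q(f_k+\delta)-q(f_k-\delta)\big)dt\le2\delta+4\beta\delta\le6\delta .
\]
Let $\delta$ decrease to $X_l+Y_l$ and sum over the pieces. By \eqref{eq-fgw} we obtain $\int_{I_l}|w_{ik}|\,dt\le7n_0(X_l+Y_l)+\rho_l$. This holds for all $i$ and $k$, so \eqref{eq-g} gives
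\begin{equation}\label{eq-var}
\int_{I_l}\|\dot g\|_\infty\,dt\le C(X_l+Y_l+\rho_l).
\end{equation}

Now let $\delta>Y_l$. Again by \eqref{eq-kras},
\[
q(f_k+g_{ik}-\delta)\le y_{ik}\le q(f_k+g_{ik}+\delta).
\]
Lemma \ref{lem-avg} with $\psi=g_{ik}\pm\delta$ bounds $\int_Jw_{ik}$ from above and from below:
\[
\Big|\int_Jw_{ik}\,dt\Big|\le\delta+\beta\Big(2X_l+2\delta+\int_{I_l}|\dot g_{ik}|\,dt\Big).
\]
Let $\delta$ decrease to $Y_l$, insert \eqref{eq-var}, and sum over the intersections of the pieces with $[l,t]$. Since $\beta\le1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-3}]
Define
\begin{equation}\label{eq-taud}
\tau_l=|S\cap I_l|,\qquad
d_l=\inf\{\dist(f_k(t),\mathcal T):\ 1\le k\le p,\ t\in S_k\cap I_l\},
\end{equation}
with $\inf\emptyset=\infty$. Call $l$ \emph{good} if
\begin{equation}\label{eq-good}
\tau_l\le\beta\qquad\text{and}\qquad X_l+Y_l<d_l .
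\end{equation}
Put $\omega_l=0$ if $l$ is good, and $\omega_l=\sigma\tau_l$ otherwise.

By \eqref{eq-wbound}, we always have $\rho_l\le Y_l+\sigma\tau_l$. If $l$ is good and $t\in S_k\cap I_l$, then $x_{ik}(t)+h(t)$ and $f_k(t)$ lie in the same component of $\R\setminus\mathcal T$. So $y_{ik}=q(f_k)$ and $w_{ik}=-g_{ik}$ there, which gives $\rho_l\le\beta X_l$. In both cases
\begin{equation}\label{eq-rho}
\rho_l\le\beta X_l+Y_l+\omega_l .
\end{equation}

Let $t\in I_l$ and $t_j=\min\{j+1,t\}$. Apply variation of constants to \eqref{eq-g}, and integrate by parts on each $[j,t_j]$:
\[
g(t)=e^{Ht}g(0)+\sum_{j=0}^l\Big(e^{H(t-t_j)}GW_j(t_j)+\int_j^{t_j}He^{H(t-s)}GW_j(s)\,ds\Big).
\]
We use \eqref{eq-H}, Lemma \ref{lem-window}, \eqref{eq-rho}, and the bound $Y_j\le Ce^{-\lambda j}D_0$ from Lemma \ref{lem-track}. This gives
\[
X_l\le C_1e^{-\lambda'l}D_0+C_1\sum_{j=0}^le^{-\lambda'(l-j)}\big(\beta X_j+e^{-\lambda j}D_0+\omega_j\big),
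\]
where $C_1$ depends only on $A,B,\mathcal L,\alpha,\lambda,m,\kappa$. Let $\Lambda=\sum_{j\ge0}e^{-(\lambda'-\lambda)j}$ and $U_l=\max_{j\le l}e^{\lambda j}X_j$. Then
\[
e^{\lambda l}X_l\le C_1(1+\Lambda)D_0+C_1\Lambda\beta\,U_l+C_1\sum_{j=0}^le^{\lambda j}\omega_j .
\]
The right-hand side is nondecreasing in $l$, so it also bounds $U_l$. We now fix $\beta=\min\{1,1/(2C_1\Lambda)\}$, which determines $c_0$. Since $U_l$ is finite, the middle term can be absorbed, and we conclude that
\begin{equation}\label{eq-key}
X_l+Y_l\le Ce^{-\lambda l}D_0+C\sum_{j=0}^le^{-\lambda(l-j)}\omega_j .
\end{equation}
For $t\in I_l$ we have $\mathcal D(t)\le\sqrt p\,(X_l+Y_l)$ and
\[
e^{-\lambda(l-j)}\omega_j\le\sigma e^\lambda\int_{S\cap I_j}e^{-\lambda(t-s)}ds .
\]
This proves \eqref{eq-main3}.

Part (a), after enlarging $C$, and the first claim of (b) follow at once. If $h=e^{\kappa t}$ with $\kappa$ as in (b), then $\dot\xi=o(\dot h)$, so $S$ is bounded. In case (c), Lemma \ref{lem-ode}(ii) shows that $\tau_l\to0$, exponentially under the second hypothesis. Then \eqref{eq-key} gives the conclusion.
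\end{proof}

\subsection{Almost every initial state}
If the dominant modes of $A$ oscillate, the coordinates of $\xi$ have infinitely many turning points and $S$ is unbounded. To recover the full rate, we show that for almost every $\eta$ only finitely many indices fail to be good.

\begin{proof}[Proof of Theorem \ref{thm-2}]
Part (i) of Theorem \ref{thm-1} was proved for all $\sigma$. Here $h=0$, so $f=\xi$ and $\dot f_k(t)=\gamma_k(t)\eta$. We keep the values of $\beta$ and $v$ fixed above. The sets $S_k$ and the numbers in \eqref{eq-taud} depend on the solution only through $\eta$, and we display this dependence. Put
\[
\delta_l(\eta)=e^{-\lambda l}+\sum_{j=0}^le^{-\lambda(l-j)}\tau_j(\eta),
\]
and let $\mathcal N$ be the complement of
\[
\big\{\eta\in\R^p:\ |S(\eta)|<\infty\ \text{ and }\ d_l(\eta)/\delta_l(\eta)\to\infty\big\}.
\]
Each $\tau_l$ is Borel and each $d_l$ is lower semicontinuous, so $\mathcal N$ is a Borel set.

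Let $\eta\notin\mathcal N$. By \eqref{eq-key}, $X_l+Y_l\le C(D_0+\sigma)\delta_l(\eta)$. Also $\tau_l(\eta)\to0$. Hence \eqref{eq-good} holds for all $l\ge l_1$, where $l_1$ depends on the solution only through $\eta$ and $D_0$. So $\omega_j=0$ for $j\ge l_1$, and a second use of \eqref{eq-key} gives
\[
X_l+Y_l\le Ce^{-\lambda l}\Big(D_0+\sigma\sum_{j<l_1}e^{\lambda j}\Big).
\]
This is \eqref{eq-main2}. It remains to show that $|\mathcal N|=0$.

\smallskip
\noindent\emph{Step 1. The total slow time is finite for almost every $\eta$.}
For $L>0$, the set $\{\|\eta\|\le L:\ |\gamma_k(t)\eta|\le v\}$ has measure at most
\[
(2L)^{p-1}\min\{2L,\ 2v/\|\gamma_k(t)\|\}.
\]
By Condition \ref{cond-2} this is integrable in $t$. Fubini's theorem gives $\int_{\|\eta\|\le L}|S(\eta)|\,d\eta<\infty$, so $|S(\eta)|<\infty$ for almost every $\eta$.

\smallskip
\noindent\emph{Step 2. Dilations rarely come close to a threshold.}
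For $a\in\R$ and $0<\delta<\sigma/4$ we claim that
\begin{equation}\label{eq-dilate}
\big|\{s\in[1,2]:\ \dist(sa,\mathcal T)\le\delta\}\big|\le34\,\delta/\sigma .
\end{equation}
If $|a|\le\sigma/8$, the set is empty. Otherwise at most $|a|/\sigma+2$ thresholds lie within $\delta$ of the segment from $a$ to $2a$, and each contributes measure at most $2\delta/|a|$. The total is at most $2\delta/\sigma+4\delta/|a|\le34\delta/\sigma$.

\smallskip
\noindent\emph{Step 3. Conclusion along rays.}
Fix $\eta$ with $|S(\eta)|<\infty$, and write $\delta_l=\delta_l(\eta)$. Then $\sum_l\delta_l<\infty$. For $s\in[1,2]$ we have $S_k(s\eta)\subset S_k(\eta)$. Hence $|S(s\eta)|<\infty$ and $\delta_l(s\eta)\le\delta_l$.

By Lemma \ref{lem-ode}(i), $S_k(\eta)\cap I_l$ is a union of at most $n_0$ intervals. Each has length at most $\tau_l(\eta)\le\delta_l$, so $(e^{At}\eta)_k$ varies on it by at most $v\delta_l$. Choose one value of $(e^{At}\eta)_k$ on each of these intervals, for every $k$. This gives a set $\mathcal A_l$ of at most $pn_0$ numbers, independent of $s$.

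Let $Q$ be a positive integer. If $d_l(s\eta)\le Q\delta_l$, then $\dist(sa,\mathcal T)\le(Q+2v)\delta_l$ for some $a\in\mathcal A_l$. So for all large $l$, \eqref{eq-dilate} gives
\[
\big|\{s\in[1,2]:\ d_l(s\eta)\le Q\delta_l\}\big|\le34\,pn_0(Q+2v)\,\delta_l/\sigma .
\]
The right-hand side is summable in $l$. Applying the Borel--Cantelli lemma for each $Q$, we find that $d_l(s\eta)/\delta_l\to\infty$ for almost every $s\in[1,2]$. For such $s$ we have $s\eta\notin\mathcal N$.

By Step 1 this applies to almost every $\eta$. Fubini's theorem now gives
\[
0=\int_{\R^p}\big|\{s\in[1,2]:\ s\eta\in\mathcal N\}\big|\,d\eta=|\mathcal N|\int_1^2s^{-p}\,ds ,
\]
and so $|\mathcal N|=0$.
\end{proof}

\section{Examples}\label{sec-5}

\subsection{The network of Choi and Jang}
The simulations in \cite[Section 5]{ChJ} use five agents on a connected undirected graph and a stabilizable pair $(A,B)$. The matrix $A$ and the average of their initial states are
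\[
A=\begin{pmatrix}-0.8&0.3&0.2&1.1\\0.4&-0.5&1.2&0.6\\0.7&0.9&0.2&0.5\\1.3&1.1&0.4&-0.1\end{pmatrix},
\qquad \eta=\frac1{40}\begin{pmatrix}9\\-3\\1\\-7\end{pmatrix}.
\]
All entries of $A+I$ are positive, and every row sum of $A$ is at least $0.8$. By the Perron--Frobenius theorem, $A$ has a simple real eigenvalue $\mu\ge0.8$ that exceeds the real parts of the others. Its right and left eigenvectors $a$ and $\ell$ are positive, and we normalize them by $\ell^Ta=1$. Condition \ref{cond-2} holds by Remark \ref{rem-generic}.

We can also treat this particular initial state. A direct computation gives
\[
40\,(A+2I)(A+I)\eta=-(5.18,\ 0.93,\ 1.32,\ 4.3)^T .
\]
Multiplying by $\ell^T$ shows that $\ell^T\eta<0$. Since $e^{-\mu t}\dot\xi(t)\to\mu(\ell^T\eta)a$, every coordinate of $\dot\xi$ tends to $-\infty$. Theorem \ref{thm-3}(b) with $h=0$ gives $\mathcal D(t)=O(e^{-\lambda t})$ for every admissible $\lambda$ and every $\sigma$. In particular, our controller has zero limiting error at the steps $\sigma=5,10,15$ used in \cite{ChJ}.

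\subsection{Integrators and oscillators}
When $\dot\xi+\dot h\one$ is unbounded, the messages switch more and more often. Exact consensus does not always require this. Suppose that $Ae^{At}$ and the regressors are bounded for $t\ge0$. The first property holds for single and double integrators and for harmonic oscillators. Take
\[
h(t)=\nu t,\qquad \nu>\sup_{t\ge0}\|\dot\xi(t)\|_\infty+c_1\sigma ,
\]
with $c_1\ge c_0$. Then $S$ is empty, and \eqref{eq-main3} reduces to the unquantized bound \eqref{eq-main1}. Moreover,
\[
\dot x_i-\dot\xi=A(x_i-\xi)+B\bar u_i+BKe_i-B\Phi_i(\tilde\theta_i-\Pi_i\tilde\theta_i^0).
\]
We have $\|y_i-y_j\|_\infty\le\sigma+o(1)$, and the terms other than $B\bar u_i$ tend to zero. So $\|\dot x_i-\dot\xi\|_\infty\le C\sigma$ for almost all large $t$. If $c_1\ge C$, each $x_{ik}+h$ is eventually strictly increasing, with slope at most $2\nu$. Each coordinate of a message then makes at most $2\nu/\sigma+1$ steps per unit time. For $A=0$, the choice $\nu=2c_1\sigma$ works for all initial states. The times of the steps carry information, so this is not a statement about bit rates.

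\subsection{The restrictions in Theorem \ref{thm-2}}

\begin{prop}\label{prop-sharp}
Let Assumptions \ref{ass-1} and \ref{ass-2} hold, and let $\sigma>0$, $h=0$ and $\theta_i^0=\theta_i$.
\begin{enumerate}[\rm(i)]
\item If $e^{At}$ is bounded for $t\ge0$ and $A$ is not Hurwitz, consensus fails on a nonempty open set of initial states.
\item Let $A=B=1$, $n=2$ and $a_{12}=a_{21}=1$, so that Condition \ref{cond-2} holds. Consensus fails if $x_1(0)=-x_2(0)\in(0,\sigma/2)$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma \ref{lem-track}, $x_i=z_i$. In (i), take initial states so small that $\sup_{t\ge0}\|e^{At}x_i(0)\|_\infty<\sigma/2$ for all $i$. Then all messages vanish and $x_i(t)=e^{At}x_i(0)$. Consensus fails whenever $x_1(0)-x_2(0)$ lies outside the stable subspace of $A$, which is a proper subspace.

In (ii), $x_1+x_2=2\xi=0$ for all $t$. Whenever $|x_1|<\sigma/2$, both messages vanish and $\dot x_1=x_1$. Hence $x_1(t)\ge x_1(0)>0$ for all $t$.
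\end{proof}

Together with Remark \ref{rem-generic}, this gives a dichotomy for our controller without offset. Let $A$ be diagonalizable over $\mathbb C$ and not Hurwitz. Then, in almost every orthonormal frame, exact consensus holds for almost every initial state and all parameters if and only if $A$ has an eigenvalue with positive real part.

\section{Conclusion}
Exponential consensus of the uncertain agents \eqref{eq-agent} needs no rank condition, no bound on the regressors and no symmetry of the graph. Under Condition \ref{cond-2}, and for almost every initial state, a fixed uniform quantizer costs neither limiting accuracy nor convergence rate. With a common offset the same is true for all stabilizable agents and all initial states. These results assume exact local measurements and continuous communication without delay. The effect of noise and sampling, and the exact class of matrices for which no offset is needed, remain to be determined.

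\begin{thebibliography}{99}

\bibitem{CFFZ} R. Carli, F. Fagnani, P. Frasca and S. Zampieri, Efficient quantization for average consensus, arXiv:0903.1337.

\bibitem{CSFI} R. S. Castro, A. T. Salton, M. Fu and A. Isidori, Regulation of nonlinear systems subject to uniform output quantization, IEEE Trans. Automat. Control 69 (2024), 7996--8002.

\bibitem{CDF} F. Ceragioli, C. De Persis and P. Frasca, Discontinuities and hysteresis in quantized average consensus, Automatica 47 (2011), 1916--1928.

\bibitem{ChJ} W. Choi and P. Jang, Adaptive consensus with exponential decay, arXiv:2506.07203.

\bibitem{CJ} G. Chowdhary and E. Johnson, Concurrent learning for convergence in adaptive control without persistency of excitation, Proc. 49th IEEE Conf. Decision and Control (2010), 3674--3679.

\bibitem{De} D. F. Delchamps, Extracting state information from a quantized output record, Systems Control Lett. 13 (1989), 365--372.

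\bibitem{DJ} C. De Persis and B. Jayawardhana, Coordination of passive systems under quantized measurements, arXiv:1108.4216.

\bibitem{Fi} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

\bibitem{Fr} P. Frasca, Continuous-time quantized consensus: convergence of Krasowskii solutions, arXiv:1107.3979.

\bibitem{IJJV} L. Iannelli, K. H. Johansson, U. T. J\"onsson and F. Vasca, Averaging of nonsmooth systems using dither, Automatica 42 (2006), 669--676.

\bibitem{KK} I. Karafyllis and M. Krsti\'c, Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, IEEE Trans. Automat. Control 63 (2018), 3261--3275.

\bibitem{Kr} G. Kreisselmeier, Adaptive observers with exponential rate of convergence, IEEE Trans. Automat. Control 22 (1977), 2--8.

\bibitem{KKK} M. Krsti\'c, I. Kanellakopoulos and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}, Wiley, 1995.

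\bibitem{LPB} B. Lai, D. Panagou and D. S. Bernstein, Recursive least squares with fading regularization for finite-time convergence without persistent excitation, arXiv:2501.04566.

\bibitem{LW} T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Statist. 10 (1982), 154--166.

\bibitem{LFXZ} T. Li, M. Fu, L. Xie and J.-F. Zhang, Distributed consensus with limited communication data rate, IEEE Trans. Automat. Control 56 (2011), 279--292.

\bibitem{LCSF} M. Lohse, R. S. Castro, A. T. Salton and M. Fu, Nanometer scanning with micrometer sensing: beating quantization constraints in Lissajous trajectory tracking, arXiv:2404.04973.

\bibitem{MRS} J. Mei, W. Ren and Y. Song, A unified framework for adaptive leaderless consensus of uncertain multiagent systems under directed graphs, IEEE Trans. Automat. Control 66 (2021), 6179--6186.

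\bibitem{MLZ} Y. Meng, T. Li and J.-F. Zhang, Coordination over multi-agent networks with unmeasurable states and finite-level quantization, arXiv:1505.03259.

\bibitem{PKD} A. Parikh, R. Kamalapurkar and W. E. Dixon, Integral concurrent learning: adaptive control with parameter convergence without PE or state derivatives, arXiv:1512.03464.

\bibitem{RB} W. Ren and R. W. Beard, Consensus seeking in multiagent systems under dynamically changing interaction topologies, IEEE Trans. Automat. Control 50 (2005), 655--661.

\bibitem{SWWL} J. Shen, W. Wang, C. Wen and J. L\"u, Composite learning adaptive control without excitation condition, arXiv:2408.01731.

\bibitem{SZK} Y. Song, K. Zhao and M. Krsti\'c, Adaptive control with exponential regulation in the absence of persistent excitation, IEEE Trans. Automat. Control 62 (2017), 2589--2596.

\bibitem{WYSJ} J. Wei, X. Yi, H. Sandberg and K. H. Johansson, Nonlinear consensus protocols with applications to quantized systems, arXiv:1704.03054.

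\bibitem{YSHR} C. Yuan, P. Stegagno, H. He and W. Ren, Cooperative adaptive containment control with parameter convergence via cooperative finite-time excitation, IEEE Trans. Automat. Control 66 (2021), 5612--5618.

\bibitem{ZS} G. Zames and N. A. Shneydor, Dither in nonlinear systems, IEEE Trans. Automat. Control 21 (1976), 660--667.

\bibitem{ZZHW} Z. Zhang, L. Zhang, F. Hao and L. Wang, Leader-following consensus for linear and Lipschitz nonlinear multiagent systems with quantized communication, IEEE Trans. Cybernetics 47 (2017), 1970--1982.

\end{thebibliography}

\end{document}
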